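# The optimal regret of grid algorithms for bandit convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimization against an adaptive adversary for algorithms that, like that of Hazan and Li, draw each action from a finite grid determined by the past. On every convex body in $\mathbb R^d$, the minimax regret with $N$-point grids is
$$\min\Big\{T,\ \big(1-N^{-2/d}\big)^{-d/4}\sqrt T\Big\},$$
up to a factor polynomial in $d$ and $\log T$, whenever $N$ exceeds $2^{d/2}$ by such a factor. In particular, the grid size needed for regret polynomial in the dimension is $(d/\log d)^{d/2}$, up to a factor $e^{O(d)}\,\mathrm{polylog}\,T$. The two bounds come from two isoperimetric inequalities.

## 1 Introduction

Bandit convex optimization (BCO) is a game of $T$ rounds on a convex body $\mathcal K\subset\mathbb R^d$. In each round an adversary selects a convex loss, and a learner selects a point and sees the loss at that point alone. The learner competes with the best single point for the whole sequence.

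The first explicit algorithm with $\tilde O(\sqrt T)$ regret against an adaptive adversary is due to Hazan and Li [HL16]. It lays a grid over a working region, runs a multi-armed bandit algorithm on the grid, and uses a discretization lemma to exclude deep valleys between grid points. Its grids have up to $2^{O(d^3)}(\log T)^{3d}$ points, and its regret bound is about $2^{d^4}(\log T)^{2d}\sqrt T$. Hazan and Li asked whether the dependence on $d$ could be made polynomial. Later algorithms achieved this by sampling from continuous distributions.

This leaves the question of how far the grid method itself can go. We answer it for all algorithms that play from a grid determined by the past. The grid may have any shape and may change in every round. Write its size as $k^d$, so that $k$ plays the role of the number of points per axis. For $k\ge\sqrt2$ we prove the following.

1. Every such algorithm has regret $\Omega\big(d^{-5}\min\{T,(1-k^{-2})^{-d/4}\sqrt T\}\big)$, on every convex body. Thus any constant number of points per axis forces regret exponential in $d$.
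2. This bound is attained with high probability, up to $\mathrm{poly}(d,\log T)$ factors in the regret and the grid size. The base of the exponential is therefore exact for every $k$.
3. Polynomial regret begins at $k\asymp\sqrt{d/\log d}$. Against an adversary who sees earlier coins, it takes $(\frac12+o(1))\,d\log_2 d$ fresh random bits per round, up to an additive $O(\log T)$.

For example, with $2^d$ points per round, as in random sign perturbations, the optimal regret is about $(4/3)^{d/4}\sqrt T$. A reduction that pays the multi-armed rate $\sqrt{NT}$ on its grid cannot guarantee less than about $2^{d/4}\sqrt T$, and that rate is attainable with about $2^{d/2}$ points.

**What remains open?** We have not optimized the polynomial factors. Our algorithm also keeps weights on $T^{O(d)}$ comparators. We do not know whether the optimal trade-off can be reached in time polynomial in the grid size.

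### 1.1 Prior work

Non-constructive $\tilde O(\sqrt T)$ bounds were proved in [BDKP15, BE16]. Bubeck, Lee and Eldan [BLE17] gave a polynomial-time algorithm with regret polynomial in $d$. The best upper bound we know is $\tilde O(d^{3/2}\sqrt T)$, by Bakhtiari, Jamieson, Lattimore and Ratliff [BJLR26]. It uses Gaussian sampling and holds against the adversary considered here. The best general lower bound we know is $\tilde\Omega(d^{4/3}\sqrt T)$, by Rajaraman and Han [RH26].

Hu et al. [HPGS16] proved lower bounds for another restricted class, the methods that access the loss through a biased gradient oracle. Near-quadratic lower bounds are known for minimizing a fixed function from exact values [Ker26, ZZQL26]. None of these bounds is superpolynomial in $d$. For smooth losses, $d+1$ evaluations per round suffice even if the adversary sees them in advance [ADX10]. Our hard losses are not smooth.

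We borrow several ideas. Excluding a cone by function values goes back to Nemirovski and Yudin [NY83]. Prescribing the measures of the normal cones of a body with vertices on given rays is Alexandrov's curvature problem [Ale05], and we solve a variant by the classical monotone argument. The recursion $Y=(1-\epsilon)Z+\epsilon X$, and its use with exponential weights, come from [BLE17]. Our contribution there is to run it on grids of optimal size. The variance bonus in our algorithm follows Exp3.P [ACFS02].

### 1.2 Paper structure

Section 2 fixes the model. Section 3 constructs the losses behind the lower bound. Section 4 develops the geometry for the upper bound, which leads to an averaged discretization lemma in Section 5. Section 6 states the algorithm and the main theorem, and Section 7 proves the two regret bounds.

## 2 Preliminaries

Throughout, $d,T\ge3$. The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes a quantity at most $(d\ln T)^C$. Let $\mathbb B$ be the unit ball, $\mathbb S$ its boundary, and $\sigma$ the uniform probability on $\mathbb S$. For a finitely supported signed measure $a$, write $a(f)=\sum_y a(y)f(y)$. The point mass at $y$ is $\mathbf 1_y$. We put
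$$\rho=\rho(k)=\sqrt{1-k^{-2}}.$$

Losses are convex functions $f_t:\mathcal K\to[0,1]$, and the regret is
$$\mathcal R_T=\sum_t f_t(x_t)-\inf_{x\in\mathcal K}\sum_t f_t(x).$$
By John's theorem and affine invariance, we assume $\mathbb B\subseteq\mathcal K\subseteq d\mathbb B$.

The *past* at round $t$ consists of the learner's earlier coins, actions and observed losses. An adaptive adversary chooses $f_t$ knowing the algorithm and the past, but not the coins of round $t$.

**Definition 2.1 (Grid algorithm).** An *$N$-point grid algorithm* always plays $x_t\in S_t$, where $S_t\subset\mathcal K$ has at most $N$ points and is determined by the past. We write $\mathcal R^*_T(\mathcal K,N)$ for the minimax expected regret of such algorithms.

In [HL16] and in our algorithm, earlier actions and losses already determine $S_t$. Against such algorithms our adversary needs no access to coins. Adaptivity is essential in this model, since against an oblivious adversary the learner can toss its coins one round early.

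**Comparators.** As in [FKM05], we shrink the body to $\mathcal K'=(1-1/T)\mathcal K$. If $x\in\mathcal K'$, then $x+\mathbb B/T\subseteq\mathcal K$, so every loss satisfies
$$|f(z)-f(x)|\le T\|z-x\|\qquad\text{whenever }\|z-x\|\le1/T.\tag{1}$$
Fix a $T^{-2}$-net $\mathcal X\subset\mathcal K'$ with $|\mathcal X|\le(3dT^2)^d$. Since $f((1-1/T)x)\le f(x)+1/T$, restricting the comparator to $\mathcal X$ changes the regret by at most $2$.

### 2.1 Isoperimetry and sampling

The first coordinate of a uniform point of $\mathbb S$ has density at most $\sqrt d/2$. A cap of angular radius $\psi\le\pi/2$ has measure
$$\mathrm{cap}(\psi)\le\tfrac12\sin^{d-1}\psi.\tag{2}$$
Indeed, with $s=\sin\psi$ its area is $s^{d-1}\int_{\|w\|\le1}(1-s^2\|w\|^2)^{-1/2}dw$, and the integral is largest at $s=1$.

**Theorem 2.2 (Lévy–Schmidt).** If $D\subseteq\mathbb S$ is closed and $\sigma(D)\ge\mathrm{cap}(\psi)>0$, then the points within geodesic distance $r$ of $D$ have measure at least $\mathrm{cap}(\psi+r)$.

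**Theorem 2.3 (Paouris–Pivovarov [PP12]).** Let $s>d$, let $\Gamma\subset\mathbb R^s$ be a convex body, and let $Y_1,\dots,Y_s\in\mathbb R^d$ be independent with densities at most $1$. Then $\mathbb E\,\mathrm{vol}\{\sum_i\lambda_iY_i:\lambda\in\Gamma\}$ is smallest when every $Y_i$ is uniform on the centered ball of volume $1$.

For bounded $Y_i$, this extends by approximation to every compact convex $\Gamma$.

We also use two sampling bounds, for $0<\delta\le1$.

- *Chernoff.* An average of $n$ independent variables in $[0,b]$, each of mean at most $\bar\mu$, exceeds $(1+\delta)\bar\mu$ with probability at most $\exp(-\delta^2n\bar\mu/(3b))$.
- *Vapnik–Chervonenkis* [DGL96, Chapters 12–13]. With probability at least $1-8(n+1)^{(d+1)n_0}e^{-n\delta^2/32}$, the empirical measure of $n$ independent samples is within $\delta$ of the true measure on every intersection of at most $n_0$ closed halfspaces.

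## 3 The insufficiency of coarse grids

We first show that one table of values on a grid is nearly consistent with a valley in almost any direction. Each grid point detects only about a $\rho^d$ fraction of these valleys.

**Lemma 3.1 (Hidden valleys).** Let $k\ge\sqrt2$, and let $S\subset\mathbb R^d$ have at most $k^d$ points. There are convex $1$-Lipschitz functions $F$ and $(F_\theta)_{\theta\in\mathbb S}$, all vanishing at the origin, such that:

1. $F\ge0$, $F_\theta\le F$, and $F_\theta(\theta)\le-1/(4d^{3/2})$.
2. For every $y\in S$, $\ \sigma\{\theta:F_\theta(y)\ne F(y)\}\le9\rho^d$.

*Proof.* **Step 1: equal normal cones.** Let $u_1,\dots,u_s\in\mathbb S$ be the distinct directions of the nonzero points of $S$. For $w\in[1,\infty)^s$ and $h\in\mathbb S$, define
$$g_w(h)=\max\{1,\ w_1\langle h,u_1\rangle,\dots,w_s\langle h,u_s\rangle\},\qquad D_i(w)=\{h:\ w_i\langle h,u_i\rangle=g_w(h)\}.$$
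Ties in the maximum have measure zero, so $\sigma(D_i(w))$ is continuous in $w$. It is nonincreasing in $w_j$ for $j\ne i$.

Consider the closed set of those $w$ with $\sigma(D_i(w))\le k^{-d}/4$ for all $i$. It contains $(1,\dots,1)$. For any $w$ in it, the cap $\{h:\langle h,u_i\rangle\ge1/w_i\}$ lies in $\bigcup_jD_j(w)$. Hence
$$\frac12-\frac{\sqrt d}{2w_i}\le\frac14,$$
which gives $w_i\le2\sqrt d$. So the set is compact.

Choose $w$ in it maximizing $\sum_iw_i$, and drop $w$ from the notation. Then $\sigma(D_i)=k^{-d}/4$ for every $i$, because otherwise $w_i$ could be increased. Also $1\le g\le2\sqrt d$.

**Step 2: the functions.** Set
$$F(x)=\max_{h\in\mathbb S}\frac{\langle h,x\rangle}{g(h)},\qquad F_\theta(x)=\max_{h\in\mathbb S:\ \langle h,\theta\rangle\le-\frac1{2d}}\frac{\langle h,x\rangle}{g(h)}.$$
The Lipschitz bound and Property 1 follow from the bounds on $g$.

We have $\langle h,u_i\rangle/g(h)\le1/w_i$, with equality on $D_i$. Let $\psi_0=\arcsin\frac1{2d}$. Then $F_\theta=F$ on the ray through $u_i$ whenever $-\theta$ is within distance $\pi/2-\psi_0$ of $D_i$.

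**Step 3: the exceptional directions.** Define $\psi\in(0,\pi/2)$ by $\sin^{d-1}\psi=k^{-d}/2$. By (2), $\sigma(D_i)\ge\mathrm{cap}(\psi)$. By Theorem 2.2, the remaining directions $\theta$ have measure at most
$$\mathrm{cap}\Big(\frac\pi2-\psi+\psi_0\Big)\le\Big(\cos\psi+\frac1{2d}\Big)^{d-1}.$$
The last inequality follows from (2) if $\psi_0\le\psi$. Otherwise its right side is at least $1$.

Now
$$\sin^2\psi=k^{-2}(2k)^{-2/(d-1)}\ge k^{-2}\Big(1-\frac{2\ln(2k)}{d-1}\Big).$$
For $k\ge\sqrt2$ we have $\ln(2k)/(k^2-1)\le1.04$ and $\rho\ge1/\sqrt2$. Therefore
$$\cos\psi+\frac1{2d}\le\rho\Big(1+\frac{1.04}{d-1}+\frac{0.71}{d-1}\Big).$$
The measure is thus at most $e^{1.75}\rho^{d-1}\le9\rho^d$. ∎

## 4 Geometry of trimmed convex hulls

For the upper bound we must round the points of a large convex body to a small grid, without bias and without overusing any grid point. In this section $\sqrt2\le k\le d$, $0<\delta<1/10$, $L$ is a positive integer, and
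$$\alpha=\frac{k^{-d}}{4d^2},\qquad n_0=2d+\big\lceil d^{5/2}\alpha^{-1}\ln(1/\delta)\big\rceil.$$

**Definition 4.1 (Trimmed hulls).** For a compactly supported probability measure $\nu$, let $\mathrm{trim}(\nu)$ be the set of barycenters of probability measures $\mu\le\nu/\alpha$. For a list $y_1,\dots,y_n$ and $A\subseteq[n]$, let $\mathrm{hull}_L(A)$ be the set of convex combinations of $(y_i)_{i\in A}$ with all weights at most $1/L$.

The first set is the zonoid trimmed region of [KM97]. Its support function is
$$h_{\mathrm{trim}(\nu)}(u)=\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\int(\langle u,y\rangle-t)_+\,d\nu(y)\Big\}.\tag{3}$$

**Lemma 4.2 (Volume).** If $\nu$ has density at most $D$, then $\mathrm{vol}\,\mathrm{trim}(\nu)\ge\rho^d/D$.

*Proof.* Scale so that $D=1$. For the empirical measure $\nu_s$ of $s$ independent samples,
$$\mathrm{trim}(\nu_s)=\Big\{\sum_i\lambda_iY_i:\ \sum_i\lambda_i=1,\ 0\le\lambda_i\le\frac1{\alpha s}\Big\}.$$
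By (3), its Hausdorff distance from $\mathrm{trim}(\nu)$ is at most $1/\alpha$ times the $1$-Wasserstein distance between $\nu_s$ and $\nu$. This tends to zero almost surely. Theorem 2.3 and bounded convergence reduce the claim to the uniform measure on a ball.

In $\mathbb B$, the region $\{y:\langle y,e_1\rangle\ge\rho\}$ contains a cone of base radius $1/k$ and height $1-\rho\ge1/(2k^2)$. Its relative volume is therefore at least $k^{-d-1}/(4d)\ge\alpha$. Its barycenter, which has norm at least $\rho$, thus lies in the trimmed region. That region is a centered ball, so it contains $\rho\mathbb B$. ∎

**Lemma 4.3 (Every large subsample is spread out).** Let $\nu$ be a compactly supported probability measure. Suppose $\nu\ge\nu'$, where $\nu'$ has mass at least $1-\delta$ and density at most $D$. If
$$n\ge C\delta^{-2}dn_0L\ln(dn_0/\delta),\tag{4}$$
then with probability at least $3/4$, a list of $n$ independent samples satisfies
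$$\mathrm{vol}\,\mathrm{hull}_L(A)\ge\frac{\delta\rho^d}{3D}\qquad\text{for all }A\subseteq[n]\text{ with }|A|\ge4\delta n.$$

*Proof.* By (4), the Vapnik–Chervonenkis event has probability at least $3/4$. Assume it holds, and suppose $\mathrm{hull}_L(A)$ has volume less than $\delta\rho^d/(3D)$. Enclose it in a convex body $\Gamma$ satisfying the same strict bound. After a volume-preserving affine map, $r\mathbb B\subseteq\Gamma\subseteq dr\mathbb B$ for some $r>0$.

Start with $Q=[-dr,dr]^d$. While $\nu'(Q)>\delta$, let $\bar\nu$ be the normalized restriction of $\nu'$ to $Q$. Lemma 4.2 gives
$$\mathrm{vol}\,\mathrm{trim}(\bar\nu)\ge\delta\rho^d/D>\mathrm{vol}\big((1+1/d)\Gamma\big).$$
Hence, by (3), some unit vector $u$ satisfies
$$\Big(1+\frac1d\Big)h_\Gamma(u)<h_{\mathrm{trim}(\bar\nu)}(u)\le h_\Gamma(u)+\frac{d^{3/2}r}{\alpha}\,\bar\nu\{y:\langle u,y\rangle>h_\Gamma(u)\}.$$
Since $h_\Gamma(u)\ge r$, this open halfspace has $\bar\nu$-mass at least $\alpha d^{-5/2}$. Remove it from $Q$ and repeat.

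The process ends with an intersection $Q\supseteq\Gamma$ of at most $n_0$ closed halfspaces such that $\nu(Q)\le2\delta$. At most $3\delta n$ samples lie in $Q$. Each complementary halfspace contains fewer than $L$ points indexed by $A$, because the average of any $L$ such points lies in $\Gamma$. Therefore $|A|<3\delta n+n_0L\le4\delta n$. ∎

**Definition 4.4 (Layer).** A *layer* consists of a list $y_1,\dots,y_n\in\mathcal K$, a convex body $P\subseteq\mathcal K$, and a measurable map $\lambda$ from $P$ to probability vectors on $[n]$, such that for all $i$,
$$\lambda_i(z)\le\frac1L\quad\text{on }P,\qquad\frac1{\mathrm{vol}\,P}\int_P\lambda_i(z)\,dz\le\frac1{(1-8\delta)n}.$$
The layer is *exact* if $\sum_i\lambda_i(z)y_i=z$ on $P$.

**Lemma 4.5 (Balanced rounding).** Suppose a list in $\mathcal K$ satisfies $\mathrm{vol}\,\mathrm{hull}_L(A)\ge v>0$ whenever $|A|\ge4\delta n$. Then it is the list of an exact layer with $\mathrm{vol}\,P\ge v$.

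*Proof.* For $z\in\mathrm{hull}_L([n])$, let $\mathcal W(z)$ be the polytope of probability vectors with entries at most $1/L$ and barycenter $z$. Consider the measurable maps $w$ with $w(z)\in\mathrm{conv}(\{0\}\cup\mathcal W(z))$. They form a closed bounded convex subset of $L^2$, which is weakly compact. Their integrals $g=\int w$ therefore form a compact convex subset of $\mathbb R^n$.

Take a saddle point $(g,\phi)$ of the function $\sum_ig_i(1-\phi_i)$. Here $g$ maximizes, and $\phi$ minimizes over $\{\phi\ge0:\sum_i\phi_i\le(1-8\delta)n\}$. Define a lower convex envelope of $\phi$ and its sublevel set by
$$\hat\phi(z)=\min_{\lambda\in\mathcal W(z)}\langle\lambda,\phi\rangle,\qquad P=\{\hat\phi\le1\}.$$
The function $\hat\phi$ is convex and piecewise linear.

By Markov's inequality, $A=\{i:\phi_i\le1-4\delta\}$ has at least $4\delta n$ elements. We have $\hat\phi<1$ on $\mathrm{hull}_L(A)$. Hence $\mathrm{vol}\,P\ge v$, and by convexity $\{\hat\phi=1\}$ has volume zero.

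Since $g=\int w$ is a best response, almost everywhere $w$ vanishes off $P$ and attains the minimum defining $\hat\phi$ on $P$. Since $\phi$ is a best response,
$$(1-8\delta)n\max_ig_i=\langle g,\phi\rangle=\int_P\hat\phi\le\mathrm{vol}\,P.$$
Take $\lambda=w$ on $P$, corrected on a null set. ∎

## 5 The averaged discretization lemma

The discretization lemma of [HL16] finds a large value of a lower envelope near each point. We ask only that a lower estimate be large on average over a given distribution of comparators. A much smaller grid then suffices, and the estimate can be linear in the loss.

**Lemma 5.1 (Averaged discretization).** Let $\sqrt2\le k\le d$. There is $U$ with $1\le U\le\mathrm{poly}\cdot\rho^{-d}$ such that the following holds. For every positive probability vector $\pi$ on $\mathcal X$, there are a grid $S\subset\mathcal K$ of at most $\mathrm{poly}\cdot k^d$ points, positive probability vectors $p,u$ on $S$, and signed measures $(a_x)_{x\in\mathcal X}$ on $S$, such that for every convex $f:\mathcal K\to[0,1]$:

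1. $a_x(f)\le f(x)+1/T$ for all $x\in\mathcal X$.
2. $\sum_x\pi(x)a_x(f)\ge p(f)-3/T$.
3. $|a_x(y)|\le Uu(y)$ for all $x,y$, and $\sum_x\pi(x)\sum_ya_x(y)^2/p(y)\le U$.

### 5.1 Proof intuition on the sphere

This paragraph is motivation only. The hull of about $k^d$ well-spread points of $\mathbb S$ contains $\rho\mathbb B$. Let $x$ be far away in direction $\theta$. A grid point $y$ lies between $x$ and some $z\in\rho\mathbb B$ roughly when $\langle y,\theta\rangle\ge1/k$. In that case the grid values bound $f(z)$ from above, and so they bound $f(x)$ from below. About a $\rho^d$ fraction of the grid is useful for $x$, which is the fraction in Lemma 3.1.

For general $\pi$ there is no preferred sphere. Instead we grow a body by alternating two operations. Moving its points toward random comparators multiplies its volume by about $\rho^{-d}$. Rounding to a grid keeps about a $\rho^d$ fraction of that volume. We tune the operations so that the volume doubles each time, until the steps become long.

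### 5.2 One step

For large absolute constants $C_0,C_1$, chosen in that order, set
$$\zeta=(dT)^{-C_0},\qquad m=\lceil d\log_2(dT/\zeta)\rceil+1,\qquad\delta=\frac1{100m},\qquad J=\Big\lceil\frac{24dm\ln T}{\delta}\Big\rceil.$$
Let $\kappa=1/(4d^2)$, and let $I$ be the least integer with $(1+\kappa)^{I-1}\ge2^m/\kappa$. Set
$$\beta=\frac{\delta\rho^d}{24I},\qquad W=\frac{4I^2}{\delta\beta},\qquad L=\lceil C_1m/\delta^2\rceil.$$
Let $n$ be the least integer that satisfies (4) and $n\ge LW$.

The numbers $m,1/\delta,I,J,L$ are at most $\mathrm{poly}$, and $W\le\mathrm{poly}\cdot\rho^{-d}$. Since $\rho^{-1}\le k$, we have $n\le\mathrm{poly}\cdot k^d$. Also $\ln(n|\mathcal X|)=\ln C_1+O(m)$. So the constants can be chosen to ensure
$$J\zeta\le1/T,\qquad3n|\mathcal X|e^{-\delta^2L/3}\le1/4.\tag{5}$$

**Lemma 5.2 (Growth).** Let $\mu$ be a probability vector on $\mathcal X$. Take a layer with weights $\lambda$ and body $P$, where $\mathrm{vol}\,P\ge2^{-m}\mathrm{vol}\,\mathcal K$. There are a list $y_1',\dots,y_n'\in\mathcal K$ and random variables $(\iota,X,Z,\epsilon)\in[n]\times\mathcal X\times P\times(0,1)$, with $\iota$ uniform and
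$$y'_\iota=(1-\epsilon)Z+\epsilon X,$$
such that for all $x$ and $i$:

- **(a)** $\Pr(X=x)\le2\mu(x)$ and $\mathbb E\lambda_i(Z)\le\frac1{(1-10\delta)n}$.
- **(b)** $\Pr(X=x,\iota=i)$ and $\mathbb E[1_{X=x}\lambda_i(Z)]$ are at most $2W\mu(x)/n$.
- **(c)** Either $\mathbb E\epsilon\ge\delta/(6d)$, or $(y_i')$ is the list of an exact layer whose body has volume at least $2\,\mathrm{vol}\,P$.

*Proof.* **Step 1: a stopping rule.** Begin with independent $X\sim\mu$ and $Z$ uniform on $P$. For $1\le j\le I$, put
$$r_j=2d(1+\kappa)^{I-j},\qquad\epsilon_j=\frac1{1+r_j},\qquad Y_j=(1-\epsilon_j)Z+\epsilon_jX.$$
Note that $(1-\epsilon_j)^d\ge1/2$.

Let $P^+=P+\kappa(P-P)$. With the origin at the center of its John ellipsoid, $P$ satisfies $-P\subseteq dP$. Thus
$$\mathrm{vol}\,P^+\le(1+(d+1)\kappa)^d\,\mathrm{vol}\,P\le2\,\mathrm{vol}\,P.$$

Define $q_j(y)=\mu\{x:y\in(1-\epsilon_j)P+\epsilon_jx\}$, and define $q_j^+$ in the same way from $P^+$. Then
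$$q_j(Y_j)=\mu\{x:Z+(X-x)/r_j\in P\},$$
and likewise for $q_j^+$. We claim that
$$q_1^+(Y_1)=1,\qquad q_j^+(Y_j)\ge q_{j-1}(Y_{j-1})\quad(j\ge2).\tag{6}$$

For the first claim, fix a direction, and let $s$ be the largest volume of a section of $\mathcal K$ orthogonal to it. The widths in that direction satisfy
$$\mathrm{width}(\mathcal K)\,s/d\le\mathrm{vol}\,\mathcal K\le2^m\,\mathrm{vol}\,P\le2^m\,\mathrm{width}(P)\,s.$$
So $\mathcal K-\mathcal K\subseteq d2^m(P-P)\subseteq r_1\kappa(P-P)$, as required.

For the second claim, suppose $z'=Z+(X-x)/r_{j-1}\in P$. Then $Z+(X-x)/r_j=z'+\kappa(z'-Z)\in P^+$.

Let $\tau$ be the first $j$ with $q_j(Y_j)<\beta$, or $I$ if there is none. Put $Y=Y_\tau$ and $\epsilon=\epsilon_\tau$.

**Step 2: densities.** By (6), $Y$ lies in $\bigcup_j\{q_j^+\ge\beta\}$. Since $\int q_j^+\le2\,\mathrm{vol}\,P$, this set has volume at most $2I\,\mathrm{vol}\,P/\beta$. So with probability at least $1-\delta$, the density of $Y$ at its own value is at least $\delta\beta/(2I\,\mathrm{vol}\,P)$. Let $\mathbb Q$ be the law conditioned on this event.

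Before conditioning, the part of the law of $Y$ on $\{X=x,\tau=j\}$ has density at most $2\mu(x)/\mathrm{vol}\,P$. Summing over $j$ gives
$$\mathbb Q(X=x\mid Y)\le W\mu(x).\tag{7}$$
For $j<I$, the part on $\{\tau=j\}$ has density at most $2q_j/\mathrm{vol}\,P$ and lives on $\{q_j<\beta\}$. Hence under $\mathbb Q$, the part on $\{\tau<I\}$ has density at most $D=4I\beta/\mathrm{vol}\,P$.

**Step 3: sampling.** Draw $y_1',\dots,y_n'$ independently from the $\mathbb Q$-law of $Y$. Given this list, take $\iota$ uniform and draw $(X,Z,\epsilon)$ from $\mathbb Q(\,\cdot\mid Y=y'_\iota)$.

The first bound in (b) follows from (7). As functions of the list, the other three quantities are averages of $n$ independent nonnegative terms:

| Quantity | Bound $b$ on a term | Bound $\bar\mu$ on its mean |
|---|---|---|
| $\Pr(X=x)$ | $W\mu(x)$ | $\mu(x)/(1-\delta)$ |
| $\mathbb E\lambda_i(Z)$ | $1/L$ | $1/((1-\delta)(1-8\delta)n)$ |
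| $\mathbb E[1_{X=x}\lambda_i(Z)]$ | $W\mu(x)/L$ | $W\mu(x)/n$ |

The bounds on the means use the independence of $X$ and $Z$ before conditioning. Points with $\mu(x)=0$ can be ignored, and in each row $n\bar\mu/b\ge L$. By the Chernoff bound and (5), with probability at least $3/4$ every quantity is at most $(1+\delta)\bar\mu$. This gives (a) and (b).

Suppose $\mathbb Q(\tau=I)\ge\delta$. By Chebyshev's inequality, with probability at least $3/4$ the list gives $\Pr(\epsilon=\epsilon_I)\ge\delta/2$. As $\epsilon_I\ge1/(3d)$, the first alternative of (c) holds.

Otherwise Lemmas 4.3 and 4.5 apply. With probability at least $3/4$, they give an exact layer of volume at least $\delta\rho^d/(3D)=2\,\mathrm{vol}\,P$.

In both cases some list satisfies all the requirements. ∎

### 5.3 Proof of Lemma 5.1

We build a chain of layers, use it to handle a $1/\mathrm{poly}$ fraction of $\pi$, and repeat on what remains.

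**Step 1: a chain of layers.** Let $\bar x\in\mathcal K'$ be the barycenter of $\pi$. The *seed* is the layer whose list is $n$ copies of $\bar x$, with body $P_0=\bar x+(\zeta/T)\mathbb B$ and weights $1/n$. By (1),
$$|f(z)-f(\bar x)|\le\zeta\qquad(z\in P_0).\tag{8}$$

Fix any probability vector $\mu$ on $\mathcal X$. Apply Lemma 5.2 repeatedly, starting from the seed, until the first alternative of (c) holds. Since $\mathrm{vol}\,\mathcal K\le2^{m-1}\mathrm{vol}\,P_0$, this takes $\ell\le m$ applications. Number the lists $0,\dots,\ell$.

Write $Y_j=(1-\epsilon_j)Z_j+\epsilon_jX_j$ for the random variables of the $j$th application. Thus $Y_j$ is a uniform entry of list $j$. Given these variables, draw $\hat Z_j$ from list $j-1$ using that layer's weights at $Z_j$.

**Step 2: estimates from one chain.** Let $\vartheta=1-11\delta$, so that $\vartheta^m\ge1/2$. Define
$$b_x(f)=\sum_{j=1}^\ell\vartheta^j\,\mathbb E\Big[1_{X_j=x}\big(f(Y_j)-(1-\epsilon_j)f(\hat Z_j)\big)\Big],\qquad\chi(x)=\sum_{j=1}^\ell\vartheta^j\,\mathbb E[1_{X_j=x}\epsilon_j].$$

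Convexity gives $f(Y_j)\le\epsilon_jf(X_j)+(1-\epsilon_j)f(Z_j)$. For $j\ge2$, exactness bounds $f(Z_j)$ by the conditional mean of $f(\hat Z_j)$. For $j=1$ we use (8). Together with (a) and (c), this yields
$$b_x(f)\le\chi(x)f(x)+2\zeta\mu(x),\qquad\chi\le2m\vartheta\mu,\qquad\|\chi\|_1\ge\frac\delta{12d}.\tag{9}$$

Write $\sum_xb_x=\omega-g\mathbf 1_{\bar x}$. Here $g=\vartheta\,\mathbb E(1-\epsilon_1)\le1$ comes from list $0$, and $\omega$ comes from the other lists. By (a), each entry of list $j\ge1$ has weight in $\omega$ at least
$$\frac{\vartheta^j}n-\frac{\vartheta^{j+1}}{(1-10\delta)n}\ge\frac\delta{2n}.$$

By (b), each list entry has a coefficient of absolute value at most $2W\mu(x)/n$ in $b_x$. Using (a) for list $0$ and for the total variation, we obtain
$$|b_x|\le\mu(x)\Big(\frac{4W}\delta\,\omega+2\cdot\mathbf 1_{\bar x}\Big),\qquad\|b_x\|_1\le4m\mu(x).\tag{10}$$

For affine $f$, the convexity inequalities above are equalities. So there is $z\in P_0$ such that
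$$\omega(f)=\chi(f)+\vartheta\,\mathbb E[(1-\epsilon_1)f(Z_1)]=\chi(f)+gf(z)\qquad\text{for all affine }f.\tag{11}$$

**Step 3: exhausting $\pi$.** Put $\pi_1=\pi$. For $r=1,\dots,J$, build a chain for $\mu_r=\pi_r/\|\pi_r\|_1$, always from the same seed. Mark its objects with the index $r$, and set
$$w_r=\frac{\|\pi_r\|_1}{2m},\qquad\pi_{r+1}=\pi_r-w_r\chi_r.$$
By (9), each $\pi_r$ is positive, and
$$\|\pi_{J+1}\|_1\le\Big(1-\frac\delta{24dm}\Big)^J\le\frac1T,\qquad w_r\mu_r\le\frac\pi{2m}.\tag{12}$$

Let $S$ consist of all list entries. Counted with multiplicity there are at most $2Jmn\le\mathrm{poly}\cdot k^d$ of them. Let $u$ be the law of a uniform entry. Put $\Omega=\sum_rw_r\omega_r$ and $G=\sum_rw_rg_r$, and note that $1+G\le J$. Define
$$a_x=\frac1{\pi(x)}\sum_rw_rb_{r,x},\qquad p=\frac12\mathbf 1_{\bar x}+\frac{\Omega+\|\pi_{J+1}\|_1\mathbf 1_{\bar x}}{2(1+G)}.$$

Since $\sum_rw_r\chi_r\le\pi$ and $f\ge0$, inequalities (9) and (12) give $a_x(f)\le f(x)+J\zeta$. By (5), this proves Property 1.

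**Step 4: the average.** By (11), $\bar\Omega=(\Omega+\pi_{J+1})/(1+G)$ is a probability measure whose barycenter lies in $P_0$. In particular $p$ is a probability vector. Jensen's inequality and (8) give $f(\bar x)\le\bar\Omega(f)+\zeta$. Consequently $p(f)\le\bar\Omega(f)+1/T$, and
$$\sum_x\pi(x)a_x(f)=\Omega(f)-Gf(\bar x)\ge(1+G)\bar\Omega(f)-\frac1T-G\big(\bar\Omega(f)+\zeta\big)\ge\bar\Omega(f)-\frac2T.$$
This proves Property 2.

**Step 5: the variance.** By (12), each list entry has a coefficient of absolute value at most $W/(mn)$ in $a_x$. Thus $|a_x|\le2JWu$.

Let $H=8WJ/\delta$. By (10) and (12),
$$w_r|b_{r,x}|\le H\mu_r(x)\,p,\qquad w_r\|b_{r,x}\|_1\le2\pi(x).$$
The Cauchy–Schwarz inequality now gives
$$\sum_x\pi(x)\sum_y\frac{a_x(y)^2}{p(y)}\le J\sum_{r,x}\frac1{\pi(x)}\sum_y\frac{(w_rb_{r,x}(y))^2}{p(y)}\le J\sum_{r,x}2H\mu_r(x)=2J^2H.$$
Property 3 holds with $U=2J^2H$. ∎

## 6 Algorithm and statement of results

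### 6.1 Algorithm statement and parameter setting

The inputs are $k\in[\sqrt2,d]$ and a failure probability $\delta_0\in(0,1)$. With $U$ from Lemma 5.1, set
$$\Lambda=\ln(3|\mathcal X|/\delta_0),\qquad\eta=\sqrt{\Lambda/(UT)},\qquad\gamma=\eta U.$$
If $\gamma>1/4$, play a fixed point throughout. Otherwise run the following.

> **Algorithm 1 (Exponential weights with moving grids).** Let $\pi_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>
> 1. Apply Lemma 5.1 to $\pi_t$, obtaining $S_t$, $p$, $u$ and $(a_x)$.
> 2. Choose a probability vector $p_t\ge(1-2\gamma)p+\gamma u$ on $S_t$ whose entries are multiples of $2^{-\lceil\log_2(|S_t|T)\rceil}$.
> 3. Play $x_t\sim p_t$ and observe $f_t(x_t)$.
> 4. For each $x\in\mathcal X$, set
> $$\hat\ell_t(x)=\frac{f_t(x_t)\,a_x(x_t)}{p_t(x_t)},\qquad v_t(x)=\sum_y\frac{a_x(y)^2}{p_t(y)},\qquad\tilde\ell_t(x)=\hat\ell_t(x)-\eta v_t(x).$$
> 5. Set $\pi_{t+1}(x)\propto\pi_t(x)e^{-\eta\tilde\ell_t(x)}$.

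The choices in Steps 1 and 2 follow fixed deterministic rules. Step 2 is possible because rounding upward adds mass at most $1/T\le\gamma$.

### 6.2 Statement of main theorem

**Theorem 6.1 (Main).** There are absolute constants $c,C>0$ such that the following holds for every convex body $\mathcal K\subset\mathbb R^d$. Let
$$\Phi=\min\Big\{T,\ \big(1-N^{-2/d}\big)^{-d/4}\sqrt T\Big\}.$$

1. If $N\ge2^{d/2}$, then $\mathcal R_T^*(\mathcal K,N)\ge c\,d^{-5}\,\Phi$.
2. If $N\ge(d\ln T)^C\,2^{d/2}$, then $\mathcal R_T^*(\mathcal K,N)\le(d\ln T)^C\,\Phi$.

**Corollary 6.2 (Polynomial regret).** Fix $a\ge1$, and suppose an algorithm guarantees expected regret at most $d^a\sqrt T$ for some $T\ge Cd^{2a+10}$.

- If it is an $N$-point grid algorithm, then $N\ge(c_a\,d/\ln d)^{d/2}$, where $c_a>0$ depends only on $a$.
- If it tosses at most $b$ fair coins per round, then $b\ge\frac d2\log_2\frac d{\ln d}-O_a(d)$.

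Conversely, regret $\mathrm{poly}\cdot\sqrt T$ is attained with grids of $\mathrm{poly}\cdot(d/\ln d)^{d/2}$ points and $\frac d2\log_2\frac d{\ln d}+O(\log(dT))$ coins per round.

### 6.3 Running time

By Corollary 6.2, an algorithm that lists its grid cannot combine polynomial regret with time $2^{O(d)}$ per round. The two dependencies on the dimension in [HL16] therefore cannot both be made polynomial within that design. We make no efficiency claim for Algorithm 1.

### 6.4 Proof of main theorem

The theorem rests on two lemmas, proved in Section 7. The first also allows the learner to leave its grid.

**Lemma 6.3 (Lower bound).** Let $k\ge\sqrt2$. Suppose the past determines a set $S_t$ of at most $k^d$ points, and the learner plays outside $S_t$ in at most $M$ rounds. Then some adaptive adversary, using $1$-Lipschitz losses, forces
$$\mathbb E\mathcal R_T\ge\frac{c\,d^{-5}\,T}{\sqrt{1+M+\rho^dT}}.$$

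For example, if a learner plays at most $k^d$ distinct points in total, take $S_t=\{x_1,\dots,x_{t-1}\}$ and $M=k^d$. Its regret is $\Omega(d^{-5}\rho^{-d/2}\sqrt T)$ for $T\ge(k/\rho)^d$, even if all its coins stay secret.

**Lemma 6.4 (Upper bound).** Against every adaptive adversary, Algorithm 1 satisfies $\mathcal R_T\le25\sqrt{UT\Lambda}$ with probability at least $1-\delta_0$.

*Proof of Theorem 6.1.* Put $k=N^{1/d}$. Part 1 is Lemma 6.3 with $M=0$.

For Part 2, let $A\ge1$ be the polynomial factor in the grid size of Lemma 5.1. Run Algorithm 1 with $\delta_0=1/T$ and
$$k'=\min\{d,(N/A)^{1/d}\}\ge\sqrt2.$$
Its grids have at most $N$ points. Its expected regret is at most $\min\{T,\mathrm{poly}\cdot\rho(k')^{-d/2}\sqrt T\}$.

If $k'=d$, then $\rho(k')^{-d}\le2$. Otherwise, note that the derivative of $\ln\rho$ with respect to $\ln k$ is $1/(k^2-1)$, which is at most $1$ on $[\sqrt2,\infty)$. Hence $\rho(k')^{-d}\le A\rho(k)^{-d}$. ∎

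*Proof of Corollary 6.2.* Apply Lemma 6.3 with $k=\max\{\sqrt2,N^{1/d}\}$. The assumption on $T$ gives
$$e^{d/(4k^2)}\le\rho^{-d/2}\le Cd^{a+5}.$$
So $k^2\ge c_a\,d/\ln d$. For large $d$ this forces $k=N^{1/d}$, and the remaining dimensions are covered by decreasing $c_a$. An algorithm tossing at most $b$ coins per round is a $2^b$-point grid algorithm.

For the converse, run Algorithm 1 with $k^2=d/\ln d$. Then $\rho^{-d/2}\le e^{d/(2k^2)}=\sqrt d$, and each round uses $\lceil\log_2(|S_t|T)\rceil$ coins. ∎

## 7 Analysis and proof of main lemmas

### 7.1 Proof of Lemma 6.3

**Step 1: the adversaries.** Let $F_t$ and $F_{t,\theta}$ be the functions of Lemma 3.1 for $S_t$, divided by $d$. They take values in $[-1,1]$ on $\mathcal K$. Also
$$F_{t,\theta}(\theta)\le-\Delta,\qquad\text{where }\Delta=\frac1{4d^{5/2}}.$$

Let $\xi_1,\dots,\xi_T$ be independent with density $3(1-\xi)^2$ on $[0,1]$, so that $\mathbb E\xi_t=1/4$. For a parameter $s\in(0,1/4]$, adversary $\theta$ plays
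$$f_t=1-\frac{\xi_t}2\,(1-sF_{t,\theta}).$$
This loss is convex and $1$-Lipschitz, with values in $[0,1]$. Adversary $0$ uses $F_t$ in place of $F_{t,\theta}$. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the resulting laws of the learner's coins, actions and observations.

Let $V_\theta$ count the rounds with $F_{t,\theta}(x_t)\ne F_t(x_t)$. In all other rounds $F_{t,\theta}(x_t)\ge0$. Since $\xi_t$ is independent of $(S_t,x_t)$, comparison with the point $\theta\in\mathcal K$ gives
$$\mathbb E_\theta\mathcal R_T\ge\frac s8\big(\Delta T-\mathbb E_\theta V_\theta\big).\tag{13}$$
The law $\mathbb P_0$ does not depend on $\theta$. So Lemma 3.1 gives
$$\int\mathbb E_0V_\theta\,d\sigma(\theta)\le b:=M+9\rho^dT.\tag{14}$$

**Step 2: information.** In a round not counted by $V_\theta$, the observation has the same conditional law under both adversaries. In a counted round, the relative entropy is $\varphi(r)=\mathrm{KL}(r\xi\,\|\,\xi)$, where
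$$r=\frac{1-sF_t(x_t)}{1-sF_{t,\theta}(x_t)}\in\Big[\frac{1-s}{1+s},\,1\Big].$$
Explicitly,
$$\varphi(r)=-\ln r+2\,\mathbb E\ln\frac{1-\xi}{1-r\xi}.$$
We have $\varphi(1)=0$ and $\varphi'(1)=-1+2\,\mathbb E\frac\xi{1-\xi}=0$. For $3/5\le r\le1$,
$$\varphi''(r)=\frac1{r^2}+2\,\mathbb E\frac{\xi^2}{(1-r\xi)^2}\le\frac{25}9+2<5.$$
As $1-r\le2s$, it follows that $\varphi(r)\le10s^2$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le10s^2\,\mathbb E_0V_\theta$. By Pinsker's inequality, Jensen's inequality and (14),
$$\int\mathbb E_\theta V_\theta\,d\sigma(\theta)\le b+Ts\sqrt{5b}.\tag{15}$$

**Step 3: tuning.** Suppose $b\le\Delta T/4$, and take $s=\Delta/(9\sqrt{1+b})$. The right side of (15) is then at most $\Delta T/2$. By (13), some $\theta$ satisfies
$$\mathbb E_\theta\mathcal R_T\ge\frac{\Delta^2T}{144\sqrt{1+b}},$$
which is the required bound.

If $b>\Delta T/4$, then $\Delta^2T/\sqrt{1+b}\le\sqrt T/d$. The losses $\frac12\pm\frac{\langle e_1,x\rangle}{2d}$, with independent random signs, force regret $\Omega(\sqrt T/d)$ on every learner. ∎

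*Remark.* The range of $N$ in Theorem 6.1 is complete up to polynomial factors. Suppose $9N2^{-d/2}\le\Delta/4$, and take $k=\sqrt2$ and a uniform $\theta$. Play $(1+F_{t,\theta})/2$ if $F_{t,\theta}=F_t$ on all of $S_t$, and $(1+F_t)/2$ otherwise. The observations do not depend on $\theta$, and by a union bound the second case has probability at most $\Delta/4$ in each round. The expected regret is then at least $\Delta T/4$.

### 7.2 Proof of Lemma 6.4

If $\gamma>1/4$, then $T<4\sqrt{UT\Lambda}$ and there is nothing to prove. Otherwise let $\mathbb E_t$ denote expectation given $f_t$ and everything before round $t$.

Property 3 of Lemma 5.1, together with $p_t\ge\gamma u$ and $p_t\ge p/2$, gives
$$|\eta\hat\ell_t(x)|\le1,\qquad\eta^2v_t(x)\le1,\qquad\sum_x\pi_t(x)v_t(x)\le2U.$$
Also $\mathbb E_t\hat\ell_t(x)=a_x(f_t)$ and $\mathbb E_t\hat\ell_t(x)^2\le v_t(x)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
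$$\mathbb E_te^{\pm\eta\hat\ell_t(x)}\le1\pm\eta a_x(f_t)+\eta^2v_t(x).\tag{16}$$

**Part 1: the comparators.** By (16) and Property 1, $\mathbb E_te^{\eta\tilde\ell_t(x)}\le e^{\eta(f_t(x)+1/T)}$. Apply Markov's inequality to the resulting supermartingale, and take a union bound. With probability at least $1-\delta_0/3$,
$$\sum_t\tilde\ell_t(x)\le\sum_tf_t(x)+1+\frac\Lambda\eta\qquad\text{for all }x\in\mathcal X.\tag{17}$$

**Part 2: the potential.** Let $\Psi_t=\sum_x\pi_t(x)e^{-\eta\tilde\ell_t(x)}$. The right side of (16) is at most $3$, and $e^w\le1+2w$ on $[0,1]$. Therefore
$$\mathbb E_te^{-\eta\tilde\ell_t(x)}\le1-\eta a_x(f_t)+7\eta^2v_t(x).$$
Property 2 and the inequality $p_t(f_t)\le p(f_t)+2\gamma$ give
$$\mathbb E_t\Psi_t\le\exp\big(-\eta p_t(f_t)+16\eta^2U+3\eta/T\big).$$
On the other hand, $\prod_t\Psi_t=|\mathcal X|^{-1}\sum_xe^{-\eta\sum_t\tilde\ell_t(x)}$. By Markov's inequality, with probability at least $1-\delta_0/3$,
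$$\sum_tp_t(f_t)\le\min_{x\in\mathcal X}\sum_t\tilde\ell_t(x)+16\eta UT+3+\frac\Lambda\eta.\tag{18}$$

**Part 3: the regret.** By the Azuma–Hoeffding inequality, $\sum_tf_t(x_t)\le\sum_tp_t(f_t)+\sqrt{T\Lambda}$ with probability at least $1-\delta_0/3$. Combining this with (17), (18) and the cost $2$ of restricting to $\mathcal X$ gives
$$\mathcal R_T\le18\sqrt{UT\Lambda}+\sqrt{T\Lambda}+6.$$

To avoid measurability questions in Step 1 of the algorithm, one may round each observed loss down to a multiple of $1/(UT)$. Only finitely many vectors $\pi_t$ can then occur. Since $\|a_x\|_1\le U$, this moves $\mathbb E_t\hat\ell_t(x)$ by at most $1/T$ and adds at most $2$ to the bound. In either case the bound is at most $25\sqrt{UT\Lambda}$. ∎
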